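# Canonical Forms Trap Bayesian Identification of Multivariable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical forms make linear time-invariant (LTI) systems identifiable, and they have been proposed as a way to make the Bayesian posterior easy to explore. We determine exactly when a canonical form can be free of traps. For systems with at least two inputs and two outputs, or with at least two outputs and process noise, none is. In every canonical form and for almost every true system, the posterior from $T$ observations has a trap of depth proportional to $T$. This trap holds every sampler with sufficiently small steps for a time $e^{cT}$. The redundant standard parameterization has no such defect. In all dimensions its barriers are bounded in probability, and a random-walk sampler with a cold start recovers the posterior of the input-output dynamics in $O(\log^2T)$ steps. The same holds for companion forms in the remaining dimensions. The obstruction is a single sign: an explicit two-to-one parameterization of minimal dimension has bounded barriers.

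## 1. Introduction

State-space models are the common language of system identification and multivariate time series analysis. We study them in innovations form,

$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t, \tag{1.1}$$

with state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathbb R^{d_u}$, output $y_t\in\mathbb R^{d_y}$ and Gaussian innovations $e_t$. The gain $K$ vanishes when there is no process noise. Otherwise it is the steady-state Kalman gain.

The data determine the matrices in (1.1) only up to a change of state basis. Bryutkin, Levine, Urteaga and Marzouk [1] remove this redundancy from Bayesian inference by working in a canonical form. For single-input single-output (SISO) systems they give a Bernstein–von Mises (BvM) theorem, and they report unimodal posteriors and faster Markov chain Monte Carlo (MCMC). They leave multi-input multi-output (MIMO) systems open and suggest that one may commit to any one canonical form.

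A BvM theorem describes the posterior near the true system. It yields fast sampling from a warm start [2], but it does not say whether a chain started elsewhere will arrive. That is the question addressed here. Failures of cold-start MCMC are known in high dimensions, where they are caused by entropy [3]. The failure found below already occurs with one state.

Hazewinkel [4] proved that no MIMO canonical form is continuous everywhere. The discontinuities can be confined to a null set, and they are usually treated as a conditioning problem for systems near that set. Chart switching [5] and data-driven coordinates [6] were developed for this reason. In econometrics, Hamilton, Waggoner and Zha [7] showed through examples that a poorly chosen normalization distorts inference. We show that every normalization of a MIMO system creates a trap, and that it does so at almost every true system, however far from the discontinuities.

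Positive landscape results have mainly concerned the infinite-data objective. They cover scalar ARMA models [8], rational approximation [9], systems with restricted poles [10], and estimation of the Kalman gain alone [11]. Closest to our methods is work on dynamic controllers and filters. Zheng, Tang and Li [12] show that minimal stationary points are optimal. Their work and that of Hu and Zheng [13] show that feasible and sublevel sets have at most two components. Umenberger et al. [14] identify the cross-covariance of the true and fitted states as the key quantity, and they exploit the convexifying variables of [15]. We use both ideas of [14].

### 1.1. Contributions and outline

- **Traps in every MIMO canonical form.** We prove a linear barrier and an exponential lower bound for local samplers. They hold for every canonical form, every order and almost every true system (Section 3).
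- **Bounded barriers without identifiability.** We prove that the finite-data likelihood has barriers $O_P(1)$ in the standard parameterization, in companion forms, and in a two-to-one MIMO form. This determines exactly the dimensions in which identifiability is compatible with the absence of traps (Section 4).
- **Sampling from a cold start.** We prove an $O(\log^2T)$ bound for a random-walk sampler in the standard parameterization and in companion forms. The sampler belongs to the class covered by the lower bound (Section 5).

Section 2 gives the setting. All proofs are in the appendices.

## 2. Bayesian inference of LTI systems: setting

**Notation and conventions.** Put $n=d_x\ge1$ and $p=d_y$. We write $|\cdot|$ for Euclidean and Frobenius norms, $|w|_Q^2=w^\top Qw$, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence. A matrix is *stable* if its spectral radius is less than one. The symbol $\perp$ means uncorrelated. The positive constants $c$ (small) and $\kappa$ (large) never depend on $T$.

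We treat two model classes together.

- *Without process noise*, $K=0$. Put $v_t=u_t$, $L=B$ and $q=d_u\ge1$.
- *With process noise*, $K$ is unknown. Put $v_t=(u_t,y_t)$, $L=[B\;\,K]$ and $q=d_u+d_y$. The case $d_u=0$ of vector ARMA models is included.

In both cases $v_t=Jy_t+J'u_t$ for fixed matrices $J,J'$. With $F=A-KC$, so that $A=F+LJC$, the one-step predictor is

$$x_{t+1}=Fx_t+Lv_t,\qquad \hat y_t=Cx_t. \tag{2.1}$$

The *standard parameter space* $\Theta_s$ consists of all triples $\theta=(F,L,C)$ with $F$ stable. A change of basis acts by $S\cdot\theta=(SFS^{-1},SL,CS^{-1})$. It preserves the Markov parameters $g(\theta)=(CF^{j-1}L)_{j\ge1}$.

We use the following standard facts [16, Ch. 2]. The sequences $g(\theta)$ of minimal triples in $\Theta_s$ form a manifold $\mathcal M$ of dimension $n(p+q)$, embedded by the first $2n$ terms. The minimal triples form a principal $\mathrm{GL}(n)$-bundle over $\mathcal M$. Finitely many charts cover $\mathcal M$, and in each of them a realization depends affinely on the coordinates. Let $\mathcal M^\circ\subset\mathcal M$ be the open set on which $A$ is also stable.

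**Assumption 1 (Gaussian noise, white input, correct order).** The data are generated by (1.1) from $x_1=0$, with independent $u_t\sim\mathcal N(0,I)$ and $e_t\sim\mathcal N(0,R^0)$, where $R^0\succ0$. The true triple $\theta^0$ has $g^0=g(\theta^0)\in\mathcal M^\circ$.

We call $\tau=(g^0,R^0)$ the *truth*. "Almost every" refers to Lebesgue measure in charts.

We give the innovation covariance an independent inverse-Wishart prior with parameters $(\Psi,\nu)$, $\Psi\succ0$, and integrate it out. A prior $\pi$ on $\theta$ then gives the posterior $\pi_T(d\theta)\propto e^{-U_T(\theta)}\pi(d\theta)$, where

$$U_T(\theta)=\frac{T+\nu}{2}\log\frac{\det\hat R(\theta)}{\det\hat R(\theta^0)},\qquad \hat R(\theta)=\frac1T\Big(\Psi+\sum_{t=1}^T(y_t-\hat y_t)(y_t-\hat y_t)^\top\Big).$$

Population quantities refer to the stationary version of $v$. Let $x_t$ and $x_t^0$ be the stationary states of (2.1) for $\theta$ and $\theta^0$, and put

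$$d_t=C^0x^0_t-Cx_t,\qquad R(\theta)=R^0+\mathbb E[d_td_t^\top],\qquad V(\theta)=\frac12\log\frac{\det R(\theta)}{\det R^0}.$$

The *excess loss* $V$ is the limit of $U_T/T$. It is defined for stable triples of any order, depends only on $g$, and vanishes only at $g^0$.

**Definition 2.1 (Canonical form).** A *canonical form* is a Borel set $\Theta_c\subset\Theta_s$ with two properties.

1. It contains at most one realization of each $g\in\mathcal M$.
2. For $g$ in an open subset $\mathcal U\subset\mathcal M^\circ$ of full measure, it contains a realization $\sigma(g)$ that depends continuously on $g$.

A prior on $\Theta_c$ is *admissible* if it charges $\sigma(O)$ for every nonempty open $O\subset\mathcal U$.

Every semialgebraic rule for selecting a realization of almost every system qualifies. This includes echelon, modal, Hessenberg and balanced forms. The set $\Theta_c$ may contain arbitrary non-minimal triples.

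**Definition 2.2 (Barrier).** For $\theta\in\mathcal S\subset\Theta_s$, let

$$H_T(\theta;\mathcal S)=\inf\ \max_{0\le s\le1}\big[U_T(\theta_s)-U_T(\theta)\big].$$

The infimum is over continuous paths in $\mathcal S$ from $\theta$ to a realization of $g^0$, with $\inf\emptyset=\infty$.

**Definition 2.3 (Local sampler).** A *step bound* is a positive continuous function $h$ on the space of all triples. An *$h$-local sampler* is a sequence of Markov kernels, each of which preserves $\pi_T$ and moves from $\theta$ by at most $h(\theta)$. The kernels may depend arbitrarily on the data and on the iteration number.

## 3. Traps in canonical LTI parameterizations

Our main result applies whenever $\min(p,q)\ge2$. Without process noise this means $d_u,d_y\ge2$. With process noise it means $d_y\ge2$.

**Theorem 3.1 (Every MIMO canonical form has a trap).** *Let $\min(p,q)\ge2$ and let $\Theta_c$ be any canonical form. For almost every truth there are a constant $c>0$, a nonempty open set $O\subset\mathcal U$ and a step bound $h$, all independent of $T$, with the following properties. For each admissible prior, with probability tending to one:*

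1. *$H_T(\theta;\Theta_c)\ge cT$ for every $\theta\in\sigma(O)$.*
2. *Every $h$-local sampler started from the prior conditioned on $\sigma(O)$ satisfies*
$$\mathbb P\big(V(\theta_k)>c\ \text{ for all }k\le e^{cT}\ \big|\ \text{data}\big)\ge1-e^{-cT}.$$

*In contrast, $\pi_T(V>c)\to0$ in probability.*

A chain started from the prior therefore stays at total variation distance at least $\pi(\sigma(O))-o_P(1)$ from the posterior for exponentially many steps. The error affects predictions, since a trapped chain visits only systems with excess loss above $c$.

The proof, in Appendix B, has two ingredients. Let $V_*>0$ be the least excess loss among stable systems of order at most $n-1$. Let $M(\theta)=\mathbb E[x_t^0x_t^\top]$.

**Lemma 3.2 (Orientation).** *If $V(\theta)<V_*$, then $M(\theta)$ is invertible.*

Thus a model that beats every lower-order model has a definite orientation relative to the truth. The set $\{V<V_*\}$ splits into two open sets

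$$\Omega_\pm(\tau)=\{\theta:\ V(\theta)<V_*,\ \pm\det M(\theta)>0\}.$$

Changing the sign of one state coordinate exchanges them. In $\Theta_s$ this is harmless, because both contain realizations of the truth. A canonical form keeps a realization of the truth in only one of them, and whatever it keeps of the other is a trap. The second ingredient says that it almost always keeps something.

**Proposition 3.3 (Canonical forms meet both orientations).** *Let $\min(p,q)\ge2$. For every canonical form and almost every $\tau$, the set $\sigma(\mathcal U)$ meets both $\Omega_+(\tau)$ and $\Omega_-(\tau)$.*

To prove this we classify all truths that share a given best approximation of order $n-1$. We then show that a canonical form cannot be oriented consistently with two of them in general position.

**Example 3.4.** Take $n=1$, $d_u=d_y=2$ and no process noise, and normalize $B=(1,b)$. Then $M=(1+bb^0)/(1-AA^0)$. If $b^0\neq0$, every path from a system with $1+bb^0<0$ to the truth crosses $M=0$. There the model predicts no better than the zero system.

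**Remark 3.5 (Scope).** If the prior has bounded support, $h$ can be taken constant. The theorem also shows that continuous likelihood ascent from $\sigma(O)$ cannot reach the truth. The trap need not contain a stationary point of $V$. In Example 3.4 its lowest values are approached as $|b|\to\infty$, so an analysis of stationary points does not detect it.

## 4. Parameterizations without traps

When $q=1$, the *companion form* is the controller form used in [1], applied to $(F,L,C)$. When $p=1$, it is the transposed (observer) form. Its parameters are the coefficients of $\det(zI-F)$ and of $C\operatorname{adj}(zI-F)L$.

For several outputs, the proof of Theorem 3.1 suggests leaving one sign free. We do this in an output-normal staircase form of the kind studied in [17].

**Definition 4.1 (Two-to-one form).** For $p\ge2$, let $\Theta_\pm$ consist of the triples in $\Theta_s$ with $F^\top F+C^\top C=I$ that satisfy the following condition. For each $k\le n-1$, row $k$ of the observability matrix has a positive entry in position $k$ and zeros after it.

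Outside a set of codimension at least two, each system has exactly two realizations in $\Theta_\pm$. They differ in the sign of the last state.

**Theorem 4.2 (Bounded barriers).** *Let $\mathcal S$ be any of the following:*

1. *the standard space $\Theta_s$, in any dimensions;*
2. *the companion form, when $\min(p,q)=1$;*
3. *the two-to-one form $\Theta_\pm$, when $p\ge2$.*

*For every truth with a realization in $\mathcal S$ and every compact $\mathcal K\subset\mathcal S$,*

$$\sup_{\theta\in\mathcal K}H_T(\theta;\mathcal S)=O_P(1).$$

The paths in the proof stay in a bounded set independent of $T$. A prior whose log-density is bounded on bounded sets therefore changes the barrier by $O(1)$.

The theorem does not follow from the absence of local minima of $V$. The difference $U_T-TV$ is of order $\sqrt T$, and near a degenerate saddle such a perturbation can create wells whose depth is a power of $T$. The next lemma rules this out. Along its paths, the loss falls by at least the squared distance travelled by the system, up to a constant factor.

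**Lemma 4.3 (Quadratic descent).** *There is an open dense set $\mathcal D\subset\Theta_s$ with the following property. For every compact $\mathcal K\subset\Theta_s$ there are $c>0$ and a compact $\mathcal K'\subset\Theta_s$ such that each $\theta\in\mathcal K\cap\mathcal D$ is joined to a realization of $g^0$ by a path in $\mathcal K'$ with*

$$V(\theta_s)\le V(\theta)-c\,\|g(\theta_s)-g(\theta)\|^2\qquad(0\le s\le1).$$

Both proofs are in Appendix C. Theorems 3.1 and 4.2 combine into a dichotomy.

**Corollary 4.4.** *A canonical form with $H_T(\theta;\Theta_c)=o_P(T)$ for all $\theta\in\Theta_c$, on a set of truths of positive measure, exists if and only if $\min(p,q)=1$.*

## 5. Posterior sampling from a cold start

Consider random-walk Metropolis for $\pi_T$, with proposals uniform on a ball of radius $r$ about the current point. Given a step bound $h$ and constants $\ell,N_1,N,r_0$, run three stages.

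1. Take $N_1$ steps with $r=h_0:=\min_{|\theta|\le\ell+1}h(\theta)$.
2. For $j=0,1,\dots$, as long as $r_j:=2^{-j}r_0\ge NT^{-1/2}\log T$, take $N(j+1)$ steps with $r=r_j$.
3. Take $\lceil N^3\log^2T\rceil$ steps with $r=T^{-1/2}$.

In stage 1, reject any move that starts or ends outside $\{|\theta|<\ell\}$. In stages 2 and 3, do the same with $\ell+1$ in place of $\ell$. Every step is reversible for $\pi_T$. For $r_0\le h_0$ and large $T$, the sampler is $h$-local and makes $O(\log^2T)$ likelihood evaluations.

**Theorem 5.1 (Cold-start sampling).** *Let the parameter space be $\Theta_s$, in any dimensions, or the companion form when $\min(p,q)=1$. Let the prior have a positive $C^1$ density bounded by $\kappa e^{-c|\theta|}$. Fix any truth, any step bound, any initial distribution independent of the data and of $T$, and any $\varepsilon>0$. Then $\ell,N_1,N,r_0$ can be chosen independently of $T$ so that the final state $\theta_{\rm out}$ satisfies*

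$$\limsup_{T\to\infty}\ \mathbb E\,\big\|\operatorname{Law}\big(g(\theta_{\rm out})\mid\text{data}\big)-g_\#\pi_T\big\|_{\rm TV}\le\varepsilon .$$

The proof is in Appendix D. Independent Gaussian entries, conditioned on stability, are an allowed prior. The conclusion covers every function of $g$, including poles, transfer functions and Hankel matrices.

The theorem makes no claim about individual matrix entries in $\Theta_s$, which depend on the basis. It is therefore consistent with the low effective sample sizes reported for those entries in [1].

## 6. Conclusions and future work

**Summary of contributions.** When $\min(p,q)=1$, the companion form has bounded barriers and can be sampled quickly, which supports the experiments of [1]. In all other dimensions, every canonical form creates a trap that the standard parameterization lacks. Leaving the sign of one state undetermined removes the barrier without adding a continuous parameter.

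**Limitations.** The dimensions are fixed, the order is known, the input is white and there is no feedthrough. The constants depend on the truth, including the prior mass of the trap and the tuning in Theorem 5.1. Theorem 3.1 does not restrict tempering, chart switching, initialization at a consistent estimate, or the use of a larger model class. Theorem 5.1 begins with steps that are arbitrarily small but independent of $T$, and we do not prove a mixing bound for Langevin or Hamiltonian dynamics.

**Extensions and future work.** The main remaining questions are whether cold-start sampling is polynomial in $n$, and how the dichotomy changes for colored inputs.

## Appendix A. Properties of the likelihood

Let $\mathcal F_t$ be generated by $(v_s)_{s\le t}$, and put $\epsilon_t=Je_t+J'u_t$. The vector $\epsilon_t$ has positive definite covariance and is independent of $\mathcal F_{t-1}$. We have

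$$v_t=JC^0x_t^0+\epsilon_t,\qquad x^0_{t+1}=A^0x_t^0+L^0\epsilon_t .$$

Since $A^0$ and $F^0$ are stable, the filter from $\epsilon$ to $v$ and its inverse are both stable. The spectral density of $v$ is therefore bounded above and below. Hence the variance of the difference of two predictions is comparable to $\|g-g'\|^2$. Also, the state of a controllable stable triple has positive definite covariance.

### A.1. First variation

For a stable triple of any order, put $W=R(\theta)^{-1}$. Let $Q$ and $Y$ be the unique solutions of

$$Q=F^\top QF+C^\top WC,\qquad Y=F^\top(YA^0-QLJC^0)+C^\top WC^0. \tag{A.1}$$

Substitution shows that $\lambda_t:=Yx_t^0-Qx_t$ satisfies

$$\lambda_t=C^\top Wd_t+F^\top\mathbb E[\lambda_{t+1}\mid\mathcal F_{t-1}]. \tag{A.2}$$

Iterating gives $\lambda_t=\sum_{j\ge0}(F^\top)^jC^\top W\,\mathbb E[d_{t+j}\mid\mathcal F_{t-1}]$.

Add small, jointly stationary, $\mathcal F_t$-measurable terms $a_t$ and $a'_t$ to the two equations in (2.1). The prediction changes by $a_t'+\sum_jCF^ja_{t-1-j}$. To first order, therefore,

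$$\delta V=-\mathbb E\big[\lambda_{t+1}^\top a_t+d_t^\top Wa_t'\big]. \tag{A.3}$$

At a minimal critical point of $V$, put $\Lambda=Q^{-1}Y$. Varying $C$ and $(F,L)$ gives

$$d_t\perp x_t,\qquad \Lambda x^0_{t+1}-x_{t+1}\perp(x_t,v_t),\qquad \Lambda\,\mathbb E[x_t^0x_t^\top]=\mathbb E[x_tx_t^\top]. \tag{A.4}$$

The third relation follows from the second, because $x_{t+1}$ is linear in $(x_t,v_t)$. These conditions are a version of the optimal projection equations [18].

If $V(\theta)>0$, then $d_t$ is nonzero and lies in the closed span of the past of $v$. Hence

$$\Gamma(\mu):=\sum_{j\ge0}\mu^j\,\mathbb E[d_tv_{t-1-j}^\top]\quad\text{does not vanish identically on }(-1,1). \tag{A.5}$$

By (A.3), appending a decoupled state with a suitable pole $\mu$ and a small output weight then lowers $V$.

### A.2. Compactness

**Lemma A.1.** *Consider a sequence of stable systems of order at most $k$ with bounded $V$. A subsequence of their Markov parameters converges termwise to those of a stable system of order at most $k$, and $V$ is lower semicontinuous along it. Consequently:*

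1. *$V_*$ is positive and attained, and every minimizer has order exactly $n-1$.*
2. *For $c<V_*$, the set $\{V\le c\}$ is a compact subset of $\mathcal M$.*

*Proof.* The Markov sequences are bounded in $\ell^2$, so a subsequence converges weakly. The limit has Hankel rank at most $k$ and is square summable. Its minimal realization is therefore stable and has order at most $k$. The errors $d_t$ converge weakly in $L^2$. Every limit point of their covariance matrices thus dominates the covariance of the limit, which gives lower semicontinuity.

Both consequences follow, since $g^0$ has order $n$. A minimizer of order below $n-1$ is excluded by (A.5). ∎

### A.3. Finite data

Call a family of systems *uniformly stable* if $\|g\|$ is bounded on it and its poles lie in a disc of radius $\rho<1$. Compact subsets of $\mathcal M$ and of $\Theta_s$ are uniformly stable.

**Lemma A.2.** *On a uniformly stable family containing $g^0$, there is $\xi_T=O_P(1)$ such that*

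$$\big|(U_T-TV)(g)-(U_T-TV)(g')\big|\le\xi_T\sqrt T\,\|g-g'\|\quad\text{for all }g,g'.$$

*In a chart of $\mathcal M$ near $g^0$, the derivatives of $U_T/T-V$ up to order three are uniformly $O_P(T^{-1/2})$.*

*Proof.* Fix $\rho'\in(\rho,1)$. By Cayley–Hamilton, $g-g'$ obeys a linear recurrence of order $2n$ whose roots have modulus at most $\rho$. Such recurrences form a compact set. So $|g_j-g_j'|\le\kappa\rho'^{\,j}\|g-g'\|$, and it suffices to work in the Banach space with norm $\sup_j\rho'^{-j}|g_j|$.

On that space $\hat R$ and $R$ are quadratic functions of $g$. Their coefficients are the sample and stationary covariances of $e_t$, $v_{t-i}$ and $v_{t-j}$. These differ by $O((1+i+j)T^{-1/2})$ in $L^2$. Summing against $\rho'^{\,i+j}$ shows that $\hat R-R$ and its derivatives are $O_P(T^{-1/2})$ on bounded sets. Since $R\succeq R^0$, the same holds for $U_T/T-V$. The mean value theorem and the chain rule give the two claims. ∎

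**Lemma A.3.** *For every neighborhood $\mathcal N$ of $g^0$ in $\mathcal M$ there is $c>0$ such that, with probability tending to one, $U_T(\theta)\ge cT$ for all $\theta\in\Theta_s$ with $g(\theta)\notin\mathcal N$.*

*Proof.* Let $z$ denote the delay operator and put $a(z)=\det(I-zF)\det(I-zF^0)$. The residual is $e+f$, where $f=(b/a)v$ with zero initial conditions. Here $b$ is a matrix polynomial of degree at most $2n$ with no constant term. If $g\notin\mathcal N$, then $|b|\ge c$, since otherwise the first $2n$ terms of $g-g^0$ would be small.

The coefficients of $a$ have absolute sum at most $4^n$. Write $\|f\|_T^2=\sum_{t\le T}|f_t|^2$. Young's inequality and the law of large numbers give, with probability tending to one and for all $(a,b)$,

$$\|f\|_T\ge4^{-n}\|bv\|_T\ge c\sqrt T\,|b|. \tag{A.6}$$

Now let $b$ be a single row. We claim that, with probability tending to one,

$$\Big|\sum_{t\le T}e_tf_t\Big|\le\kappa T^{1/4}\|f\|_T\quad\text{for all }(a,b). \tag{A.7}$$

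Normalize $|b|=1$, and work on the event that all $|v_t|,|e_t|\le T$. The first $T$ coefficients of $1/a$ are polynomially bounded in $T$, uniformly in $a$. Also $1/a-1/a'=(a'-a)/(aa')$. So $f$ and its Lipschitz constant in $(a,b)$ are polynomially bounded. By (A.6), it suffices to prove (A.7) on a net of polynomial size.

For fixed $(a,b)$ and each coordinate $i$, the variable $\exp(\mu\sum e_{t,i}f_t-\mu^2R^0_{ii}\|f\|_T^2/2)$ has mean one. Apply Markov's inequality with $\mu=\pm T^{1/4}2^{-j}$ on each of the $O(\log T)$ ranges $\|f\|_T\in[2^j,2^{j+1}]$. The failure probability is $O(e^{-\sqrt T}\log T)$, and a union bound proves (A.7).

Apply (A.7) to $w^\top f$ for every unit vector $w$. This gives

$$\hat R(\theta)\succeq\hat R(\theta^0)-\kappa T^{-1/2}I+\frac1{2T}\sum_{t\le T}f_tf_t^\top .$$

The last matrix has trace at least $c$ by (A.6), and $\hat R(\theta^0)\to R^0$. The lemma follows. ∎

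## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 3.2

Since $V(\theta)<V_*$, the triple $\theta$ is minimal. Suppose that $M(\theta)$ is singular. Choose a basis in which $\operatorname{Cov}(x_t)=I$ and $x_t=(z_t,\zeta_t)$, with the scalar $\zeta_t$ uncorrelated with $x_t^0$. Then $\zeta_t\perp(x_t^0,z_t,\epsilon_t)$.

Write $z_{t+1}=F_{11}z_t+L_1v_t+f\zeta_t$. The matrix $\Sigma=\operatorname{Cov}(x_t^0,z_t)$ satisfies

$$\Sigma=\mathcal A\Sigma\mathcal A^\top+\mathcal B\operatorname{Cov}(\epsilon_t)\mathcal B^\top+\begin{pmatrix}0&0\\0&ff^\top\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}A^0&0\\L_1JC^0&F_{11}\end{pmatrix},\quad \mathcal B=\begin{pmatrix}L^0\\L_1\end{pmatrix}. \tag{B.1}$$

We first show that $\mathcal A$ is stable. Suppose that it has a left eigenvector $(w_0,w)$ with an eigenvalue of modulus at least one. Then $w\ne0$, because $A^0$ is stable, and $w$ is a left eigenvector of $F_{11}$. Equation (B.1) forces $w^*f=0$. So $(w,0)$ is a left eigenvector of $F$ with the same eigenvalue, which contradicts the stability of $F$.

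Let $z'$ be the stationary state of $(F_{11},L_1)$. The covariance $\Sigma'$ of $(x^0_t,z'_t)$ solves (B.1) without its last term, so $\Sigma'\preceq\Sigma$. With $C=[C_1\;\,C_2]$,

$$\mathbb E[d_td_t^\top]=[C^0\;\,{-C_1}]\,\Sigma\,[C^0\;\,{-C_1}]^\top+C_2C_2^\top\succeq[C^0\;\,{-C_1}]\,\Sigma'\,[C^0\;\,{-C_1}]^\top .$$

Hence $V(\theta)\ge V(F_{11},L_1,C_1)\ge V_*$, a contradiction. ∎

### B.2. Proof of Proposition 3.3

Call $\tau$ *exceptional* if $\sigma(\mathcal U)$ misses one of the sets $\Omega_\pm(\tau)$. Changing the realization of the truth at most exchanges these sets, so the notion is well defined.

**Step 1: coordinates adapted to a best reduced model.** Let $\theta_*=(F,L,C)$ be a triple of order $n-1$ attaining $V_*$. It is minimal by Lemma A.1, and it is empty if $n=1$. Put $R_*=R(\theta_*)$. In Steps 1–3, the symbols $x,d,Q,Y,\Lambda,\lambda$ refer to $\theta_*$. Put $\Pi=\operatorname{Cov}(x_t)$ and $\phi_t=(x_t,v_t)$.

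By (A.4), $\mathbb E[x_t^0x_t^\top]$ has rank $n-1$. Take $\Lambda x_t^0$ as the first $n-1$ coordinates of the true state. As the last coordinate, take a nonzero linear function $\eta_t$ of $x_t^0$ that is uncorrelated with $x_t$. This is a valid basis, because $\Lambda\,\mathbb E[x_t^0x_t^\top]=\Pi$ is invertible. In it, $\Lambda=[I\;\,0]$ and

$$x_t^0=(x_t+\delta_t,\ \eta_t),\qquad \delta_{t+1}\perp\phi_t,\qquad \delta_t\perp x_t,\qquad \eta_t\perp x_t. \tag{B.2}$$

Since $d_t\perp x_t$, we have $C^0=[C\;\,c^0]$ for some $c^0\in\mathbb R^p$. Write the last column of $A^0$ as $(a^0,\alpha)$ with $\alpha\in\mathbb R$. Define

$$\beta=\mathbb E[\eta_{t+1}\phi_t]\in\mathbb R^{n-1+q},\qquad \gamma=\begin{pmatrix}Q(a^0-LJc^0)\\R_*^{-1}c^0\end{pmatrix}\in\mathbb R^{n-1+p}.$$

We have $[F\;\,L]\beta=\mathbb E[x_{t+1}\eta_{t+1}]=0$. Since $Y=[Q\;\,0]$, the last column of the second equation in (A.1) reads $[F^\top\;\,C^\top]\gamma=0$. Both matrices have full row rank, by minimality. So $\beta$ and $\gamma$ lie in subspaces of dimensions $q$ and $p$ that depend only on $\theta_*$.

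**Step 2: the tuple $(\theta_*,R_*,\alpha,\beta,\gamma)$ determines $\tau$.** The vector

$$\tilde v_t=v_t-JCx_t=J(e_t+d_t)+J'u_t$$

is uncorrelated with $x_t$. Its covariance is $S_*=JR_*J^\top+J'J'^\top\succ0$. With $A=F+LJC$ we have $x_{t+1}=Ax_t+L\tilde v_t$, so

$$\Pi=A\Pi A^\top+LS_*L^\top.$$

Since $\Pi\succ0$ and $(A,L)$ is controllable, $A$ is stable. Hence $\Pi$ and $\operatorname{Cov}(\phi_t)$ are determined by $(\theta_*,R_*)$.

Put $G=\mathbb E[x^0_{t+1}v_t^\top]$. Computing $\mathbb E[x_{t+1}^0\phi_t^\top]$ from the true dynamics and from (B.2) gives

$$\left[\,A^0\begin{pmatrix}\Pi\\0\end{pmatrix}\ \ \ G\,\right]=\begin{pmatrix}[F\;\,L]\operatorname{Cov}(\phi_t)\\ \beta^\top\end{pmatrix}. \tag{B.3}$$

This determines $G$ and the first $n-1$ columns of $A^0$. The pair $(\alpha,\gamma)$ determines $c^0$ and the last column of $A^0$. We therefore know

$$\mathbb E[y_ty_t^\top]=R_*+C\Pi C^\top,\qquad \mathbb E[y_{t+j}v_t^\top]=C^0(A^0)^{j-1}G\quad(j\ge1).$$

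With process noise, these moments and the whiteness of $u$ give all autocovariances of $v$. They thus determine its predictor and its innovation covariance. Without process noise, the second formula is $g^0_j$, and the first then gives $R^0$. In both cases $\tau$ is determined.

If $\beta=0$, then (B.3) shows that the last row of $(A^0)^jG$ vanishes for every $j\ge0$. Then $\eta_t$ is uncorrelated with the whole past of $v$, so $\eta_t=0$. This contradicts the controllability of the truth. We may therefore scale $\eta$ so that $|\beta|=1$. The triple $(\alpha,\beta,\gamma)$ then lies in a copy of $\mathbb R\times\mathbb S^{q-1}\times\mathbb R^p$, which has dimension $p+q$.

**Step 3: adding one state.** For $b\in\mathbb R^{n-1+q}$ and $k=(k_1,k_2)\in\mathbb R^{n-1}\times\mathbb R^p$, define the order-$n$ triple $\theta(b,k)$ by

$$x'_{t+1}=Fx'_t+Lv_t+k_1\zeta_t,\qquad \zeta_{t+1}=b^\top(x_t',v_t),\qquad \hat y_t=Cx_t'+k_2\zeta_t .$$

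This family depends only on $\theta_*$. At $k=0$, its matrices $F$ and $A$ have the eigenvalues of the corresponding matrices of $\theta_*$, together with zero. Both are therefore stable for small $k$.

At $k=0$ we have $x'=x$ and $\zeta_t=b^\top\phi_{t-1}$. By (B.2), the matrix $M$ is block triangular, and

$$\det M(\theta(b,0))=(b^\top\beta)\det\Pi. \tag{B.4}$$

By (A.3), the gradient of $V$ in $k$ at $k=0$ is $-\mathbb E[\omega_t\zeta_t]$, where

$$\omega_t=\mathbb E\left[\begin{pmatrix}\lambda_{t+1}\\R_*^{-1}d_t\end{pmatrix}\,\middle|\,\mathcal F_{t-1}\right]=\begin{pmatrix}Q(\Lambda A^0x_t^0-Fx_t-LJC^0x_t^0)\\R_*^{-1}(C^0x_t^0-Cx_t)\end{pmatrix}.$$

This vector is linear in $(x_t,\delta_t,\eta_t)$, and the coefficient of $\eta_t$ is $\gamma$. By (A.4), $\omega_t\perp x_t$. By (B.2), the coefficient of $x_t$ is therefore zero. Since $\delta_t\perp\zeta_t$, we obtain

$$V(\theta(b,k))=V_*-(k^\top\gamma)(b^\top\beta)+O(|k|^2). \tag{B.5}$$

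**Step 4: two truths in general position cannot both be exceptional.** Let $\tau$ and $\tau'$ share the pair $(\theta_*,R_*)$. Suppose that $\beta,\beta'$ are linearly independent and that $\gamma,\gamma'$ are linearly independent. For either sign, choose $b$ and $k$ with

$$b^\top\beta=k^\top\gamma=1,\qquad b^\top\beta'=k^\top\gamma'=\pm1.$$

By (B.4) and (B.5), for small $\varepsilon>0$ the triple $\theta=\theta(b,\varepsilon k)$ satisfies

$$V_\tau(\theta)<V_*(\tau),\qquad V_{\tau'}(\theta)<V_*(\tau'),\qquad \pm\det M_\tau(\theta)\det M_{\tau'}(\theta)>0. \tag{B.6}$$

In particular $\theta$ is minimal, and $g(\theta)\in\mathcal M^\circ$.

A change of basis $S$ multiplies the product in (B.6) by $(\det S)^2$. For each sign, (B.6) therefore defines a nonempty open subset of $\mathcal M^\circ$. Both subsets meet the dense set $\mathcal U$.

If $\tau$ and $\tau'$ were both exceptional, each determinant would have a constant sign on the points of $\sigma(\mathcal U)$ that satisfy the first two conditions of (B.6). Their product would then have a constant sign, which is a contradiction.

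**Step 5: the exceptional set is null.** Fix $(\theta_*,R_*)$, and let $E$ be the set of triples $(\alpha,\beta,\gamma)$ that come from exceptional truths. Either $E\subset\{\gamma=0\}$, or $E$ has a member with $\gamma\ne0$. In the second case, Step 4 gives

$$E\subset\{\beta'=\pm\beta\}\cup\{\gamma'\in\mathbb R\gamma\}.$$

Since $p,q\ge2$, the set $E$ is null in both cases.

We use three facts about semialgebraic sets [19]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Semialgebraic maps do not raise dimension. Such a map, defined on a semialgebraic subset of a manifold, is $C^1$ on an open set whose complement in the domain has dimension less than that of the manifold.

All stationary covariances are rational in the parameters. A truth is non-exceptional exactly when two points of a fixed countable dense subset of $\sigma(\mathcal U)$ have $V<V_*$ and opposite signs of $\det M$. This is a countable union of semialgebraic conditions, so the exceptional set is Borel.

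Let $\theta_*$ range over one of the finitely many affine charts for systems of order $n-1$. The tuples $(\theta_*,R_*,\alpha,\beta,\gamma)$ form a semialgebraic manifold of dimension

$$(n-1)(p+q)+\tfrac12p(p+1)+(p+q).$$

This equals the dimension of the space of truths. The tuples that come from truths form a semialgebraic subset. By Step 2, the map from this subset to the truths is well defined and semialgebraic. By the facts above, it sends null sets to null sets.

By Fubini's theorem, the preimage of the exceptional set is null. Every truth is the image of a tuple in one of the charts. Hence the exceptional set is null. ∎

### B.3. Proof of Theorem 3.1

Almost every truth is non-exceptional and has $g^0\in\mathcal U$. Fix such a truth and take $\theta^0=\sigma(g^0)$, so that $\theta^0\in\Omega_+$.

By continuity, $\sigma(g)\in\Omega_+$ for all $g$ near $g^0$. These systems have no other realization in $\Theta_c$. Hence there is $c_0>0$ such that

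$$V>c_0\quad\text{on }\Theta_c\cap\Omega_-. \tag{B.7}$$

By Proposition 3.3, there are levels $c_1<c_2<c_3<V_*$ and a nonempty open $O\subset\mathcal U$ with $\sigma(O)\subset\Omega_-\cap\{V<c_1\}$. By Lemmas A.1 and A.2, $U_T=TV+O_P(\sqrt T)$ uniformly on $\{V\le c_3\}$. Fix $c<\min\{c_0,(c_2-c_1)/3\}$.

*Part 1.* By Lemma 3.2, a path from $\sigma(O)$ to $\theta^0$ cannot stay in $\{V<c_2\}$. It therefore meets $\{V=c_2\}$. The barrier is at least $(c_2-c_1)T-O_P(\sqrt T)$.

*Part 2.* Put $\mathcal T=\Omega_-\cap\{V\le c_2\}$ and $\mathcal T'=\Omega_-\cap\{V<c_3\}$. The set $\mathcal T'$ is open. The set $\mathcal T$ is closed in the space of all triples, by Lemmas A.1 and 3.2. Hence

$$h(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal T)+\tfrac12\operatorname{dist}\big(\theta,(\mathcal T')^{\rm c}\big)$$

is a step bound. A step from $\mathcal T$ lands in $\mathcal T'$. So the sampler cannot leave $\mathcal T$ without visiting $\{c_2\le V\le c_3\}$.

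Let $m=e^{-U_T}\pi$ be the unnormalized posterior. The initial law is at most $e^{T(c_1+o_P(1))}m/\pi(\sigma(O))$. Every kernel preserves $m$, so the same bound holds at every iteration. Also $m(c_2\le V\le c_3)\le e^{-T(c_2-o_P(1))}$.

A union bound over $e^{cT}$ iterations shows that the sampler leaves $\mathcal T$ with probability at most $e^{-cT}$. While it stays in $\mathcal T$, (B.7) gives $V>c$.

*Concentration of the posterior.* Lemma A.3 gives $U_T\ge c'T$ on $\{V>c\}$, for some $c'>0$. For a small neighborhood $O'$ of $g^0$, Lemma A.2 gives $U_T\le c'T/2$ on $\sigma(O')$. This set has positive prior mass, so $\pi_T(V>c)\to0$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Lemma 4.3

Let $\mathcal D$ be the set on which $Q$ and $Y$ are invertible. The function $\det Q\det Y$ is analytic on the connected set $\Theta_s$. It is nonzero at $\theta^0$, where $Y=Q\succ0$. So $\mathcal D$ is open and dense.

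Fix $\theta\in\mathcal K\cap\mathcal D$ and keep $W=R(\theta)^{-1}$ fixed. The eigenvalues of $W$ are bounded above and below on $\mathcal K$. A change of basis $S$ replaces $Q^{-1}Y$ by $SQ^{-1}Y$. We may therefore choose the basis of $\theta$ so that $Y=Q$.

**Step 1: an identity.** Let $z_t$ be any jointly stationary, square-integrable, $\mathcal F_{t-1}$-measurable process in $\mathbb R^n$. Then

$$\mathbb E\Big[|C^0x_t^0-Cz_t|_W^2+|x^0_{t+1}-Fz_t-Lv_t|_Q^2-|x_t^0-z_t|_Q^2\Big]=\mathbb E|d_t|_W^2. \tag{C.1}$$

For $z=x$, the last two terms cancel by stationarity. For $z=x+w$, the terms quadratic in $w$ cancel by (A.1). The linear terms cancel by (A.2), since $\lambda_t=Q(x_t^0-x_t)$.

Let $Q^0\succ0$ solve $Q^0=F^{0\top}Q^0F^0+C^{0\top}WC^0$. With $(\theta^0,Q^0)$ in place of $(\theta,Q)$, the expression inside the expectation in (C.1) is identically zero.

**Step 2: the path.** We interpolate linearly in variables of the type used in [14, 15]:

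$$Q_s=(1-s)Q+sQ^0,\qquad C_s=(1-s)C+sC^0,$$
$$Q_s[F_s\;\,L_s]=(1-s)Q[F\;\,L]+sQ^0[F^0\;\,L^0]. \tag{C.2}$$

Let $\rho<1$ bound the spectral radii on $\mathcal K\cup\{\theta^0\}$. The contractions with spectral radius at most $\rho$ form a compact set. For such a contraction $P$ and a unit vector $w$, the equality $|w^*Pw|=1$ would make $w$ an eigenvector with a unimodular eigenvalue. So their numerical radii are at most some $\bar\rho<1$. The sums $\sum_j|P^j|$ are also uniformly bounded.

The matrices $F$ and $F^0$ are contractions for the norms of $Q$ and $Q^0$. Hence $|w^*Q_sF_sw|\le\bar\rho\,w^*Q_sw$ for all $w\in\mathbb C^n$. In particular, $F_s$ has spectral radius at most $\bar\rho$.

**Step 3: descent.** If $Q_sa_s=(1-s)Qa+sQ^0a'$, then

$$(1-s)|a|_Q^2+s|a'|^2_{Q^0}=|a_s|^2_{Q_s}+(1-s)|a-a_s|_Q^2+s|a'-a_s|^2_{Q^0}. \tag{C.3}$$

Let $z$ and $d^s$ be the state and error of $\theta_s=(F_s,L_s,C_s)$. Put $r_t=z_{t+1}-Fz_t-Lv_t$.

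Add $1-s$ times (C.1) to $s$ times its version for $\theta^0$. Apply (C.3) to the middle terms, for which $a_s=x^0_{t+1}-z_{t+1}$. Apply the same identity with weight $W$ to the first terms. The terms $\mathbb E|x^0-z|^2_{Q_s}$ cancel by stationarity, and we obtain

$$(1-s)\,\mathbb E|d_t|_W^2\ge\mathbb E|d^s_t|_W^2+(1-s)\Delta,\qquad \Delta=\mathbb E|r_t|_Q^2+\mathbb E|(C_s-C)z_t|_W^2. \tag{C.4}$$

Next,

$$d_t-d_t^s=(C_s-C)z_t+\sum_{j\ge0}CF^jr_{t-1-j}.$$

Since $|Cw|_W\le|w|_Q$, the bound on powers from Step 2 gives $\mathbb E|d_t-d_t^s|_W^2\le\kappa\Delta$. By (C.4), also $\mathbb E|d_t-d^s_t|_W^2\le4\,\mathbb E|d_t|_W^2$. Hence

$$\mathbb E|d_t|_W^2-\mathbb E|d_t^s|_W^2\ \ge\ s\,\mathbb E|d_t|_W^2+(1-s)\Delta\ \ge\ c\,\mathbb E|d_t-d_t^s|_W^2 . \tag{C.5}$$

By concavity of $\log\det$, the difference $V(\theta)-V(\theta_s)$ is at least half the left side of (C.5). The right side is comparable to $\|g(\theta_s)-g(\theta)\|^2$. This proves the inequality.

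**Step 4: boundedness.** By (C.3), $F_s^\top Q_sF_s+C_s^\top WC_s\preceq Q_s$. Likewise, $\operatorname{tr}L_s^\top Q_sL_s$ is at most the larger of $\sum_j|W^{1/2}g_j|^2$ and $\sum_j|W^{1/2}g^0_j|^2$. The path $Q_s^{1/2}\cdot\theta_s$ therefore stays in a fixed compact subset of $\Theta_s$.

This path starts at $S\cdot\theta$ for some $S$, where $\theta$ now denotes the original triple. After applying one orthogonal change of basis to the whole path, we may take $S\succ0$. Diagonalizing $S$ shows that

$$r\mapsto|S^r\cdot\theta|^2\ \text{ is a nonnegative combination of exponentials, hence convex.} \tag{C.6}$$

We prepend the path $S^r\cdot\theta$, $0\le r\le1$. It leaves $g$ unchanged, and by (C.6) it is bounded by its endpoints. ∎

### C.2. Proof of Theorem 4.2

*Standard form.* Apply Lemma 4.3 to a compact neighborhood of $\mathcal K$, and apply Lemma A.2 to $\mathcal K'$. With $r=\|g(\theta_s)-g(\theta)\|$,

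$$U_T(\theta_s)-U_T(\theta)\le-cTr^2+\xi_T\sqrt T\,r\le\xi_T^2/(4c).$$

If $\theta\notin\mathcal D$, first move to an arbitrarily close point of $\mathcal D$. For fixed data $U_T$ is continuous, so the same bound holds for $H_T$.

*Companion form.* Reading off the coefficients of $\det(zI-F)$ and $C\operatorname{adj}(zI-F)L$ defines a continuous retraction onto the companion form. It preserves $g$ and the spectrum of $F$. Apply it to the paths above.

*Two-to-one form.* Let $Z$ be the closed semialgebraic set on which $(F,C)$ is unobservable or the first $n-1$ rows of the observability matrix are dependent. We check that $Z$ has codimension at least two.

Row $k$ is either a row of $C$ or row $k-p$ multiplied by $F$. If the earlier rows are independent, row $k$ can be varied freely while they stay fixed. A first dependence at row $k\le n-1$ thus imposes $n-k+1\ge2$ independent conditions. If the first $n-1$ rows are independent, then rows $n$ and $n+1$ can both be varied freely, because $p\ge2$. Unobservability imposes one condition on each.

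Off $Z$, normalize the observability Gramian to $I$ and apply Gram–Schmidt to the first $n-1$ rows. This fixes the basis up to the sign of its last vector. Choosing the change of basis with positive determinant gives a continuous retraction of $\Theta_s\setminus Z$ onto $\Theta_\pm$, and it preserves $g$.

Our paths have endpoints outside $Z$, so they can be uniformly approximated by paths that avoid $Z$. Apply the retraction to these paths and use the continuity of $U_T$. The resulting paths are bounded, because $|\theta|^2=n+\|g\|^2$ on $\Theta_\pm$. ∎

## Appendix D. Proof of Theorem 5.1

We treat $\Theta_s$ and describe the changes for the companion form at the end. Choose coordinates $\chi$ on $\mathcal M$ near $g^0$ with $\chi(g^0)=0$ and $\nabla^2V(0)=I$. This is possible because $V$ is locally comparable to $\|g-g^0\|^2$.

**Step 1: the posterior.** Put $Z_T=-T^{-1/2}\nabla U_T(0)$ and $X=\sqrt T\chi-Z_T$. By Lemma A.2, $Z_T=O_P(1)$. Near $g^0$, the same lemma gives

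$$U_T=\tfrac12|X|^2-\tfrac12|Z_T|^2+O_P\big((1+|X|)^3T^{-1/2}\big),\qquad U_T=TV+O_P(\sqrt{TV}). \tag{D.1}$$

Let $\theta(\chi)$ be a smooth local realization. The induced prior density of $\chi$ is a smooth positive function times

$$\int\pi(S\cdot\theta(\chi))\,|\det S|^{q-p-n}\,dS .$$

The matrix $S$ relates the controllability matrices of the two triples, and $S^{-1}$ relates their observability matrices. Hence $|S|+|S^{-1}|\le\kappa(1+|S\cdot\theta(\chi)|)^n$. By dominated convergence, the induced density is continuous and positive near zero.

Lemma A.3 removes the posterior mass outside a neighborhood of $g^0$. The second relation in (D.1) gives a Gaussian tail bound inside it, and the first gives convergence of densities on bounded sets of $X$. So the posterior of $X$ converges to $\mathcal N(0,I)$ in total variation, in probability. It remains to prove the same for the sampler, up to an error of order $\varepsilon$.

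**Step 2: a point with $V>0$ is not a local minimum.** Suppose first that $\theta$ is a minimal local minimum; this case parallels [12, 14]. By (A.4), $Y$ is invertible. The path (C.2) then lowers $V$ for every $s>0$, by (C.5), which is a contradiction.

Suppose next that $\theta$ is an unobservable local minimum. Choose a basis with $F_{12}=0$ and $C_2=0$. Then $g$ does not depend on $(F_{21},F_2,L_2)$, so nearby values of these blocks are also local minima. Thus $\partial V/\partial C_2$ vanishes on an open set of these blocks. By analyticity, it vanishes whenever $F_2$ is stable. Taking $F_{21}=0$ and $F_2=\mu I$ gives $\Gamma(\mu)L_2^\top=0$ for all $\mu$ and $L_2$, which contradicts (A.5).

If $\theta$ is uncontrollable, choose a basis with $F_{21}=0$ and $L_2=0$. The same argument, applied to $\partial V/\partial L_2$, gives $C_2^\top W\Gamma(\mu)=0$ for all $\mu$ and $C_2$. This again contradicts (A.5).

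**Step 3: the first stage.** Choose a compact set of initial points with probability at least $1-\varepsilon$, and let $\bar V$ bound $V$ on it. Take $\ell$ so large that the open ball of radius $\ell$ contains this set and $\ell^2>n+\sup_{V\le\bar V}\|g\|^2$.

Consider the greedy chain, which accepts an allowed proposal exactly when it lowers $V$. Fix $\delta>0$. We claim that there is $c>0$ such that, whenever $|\theta|<\ell$ and $\delta\le V(\theta)\le\bar V$, one step lowers $V$ by $c$ with probability at least $c$.

Otherwise, take a sequence $\theta_k\to\bar\theta$ that violates the claim with $c=1/k$, and with $V(\theta_k)\to V_\infty\ge\delta$. It suffices to find $\theta'\in\Theta_s$, arbitrarily close to $\bar\theta$, with $|\theta'|<\ell$ and $V(\theta')<V_\infty$. A neighborhood of $\theta'$ then gives a contradiction for large $k$.

By Lemma A.1, $g(\bar\theta)$ is a stable system with $V\le V_\infty$. We make three arbitrarily small moves.

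- *Move into the open ball.* The Kalman decomposition and a rescaling of its blocks show that the orbit of $\bar\theta$ approaches a direct sum of two triples. One is an output-normal minimal realization. The other is $(F',0,0)$, with $F'$ normal and of spectral radius at most one. This direct sum has squared norm at most $n+\|g\|^2<\ell^2$. So $|S\cdot\bar\theta|<\ell$ for some $S\succ0$. By (C.6), $|S^r\cdot\bar\theta|<\ell$ for all small $r>0$.
- *Move into $\Theta_s$.* Split off the spectral part of $F$ on the unit circle. Its Markov parameters form an exponential polynomial with unimodular bases. They tend to zero, so they vanish. Shrinking this part of $F$ makes $F$ stable and leaves $g$ unchanged.
- *Lower the loss.* If $V=0$, we are done. Otherwise apply Step 2.

This proves the claim. For large $N_1$, the greedy chain therefore ends in $\{V<\delta\}$ with probability at least $1-2\varepsilon$.

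Now fix $N_1$, the initial point and the proposal increments. Only finitely many points can be visited. Almost surely $V$ has no ties between a point and its proposal, because it is analytic and nonconstant. At each of these points $U_T/T\to V$ in probability. Hence the Metropolis chain agrees with the greedy chain with probability tending to one.

**Step 4: the second stage.** Let $\mathcal K_1$ be the set of triples with $|\theta|\le\ell+1$ whose systems lie in a small closed coordinate ball about $g^0$. This is a compact set of minimal triples, and $\chi$ is a submersion on it. So $|\nabla_\theta V|\ge c\sqrt V$ on $\mathcal K_1$, and the Hessian of $V$ is bounded there.

It follows that, whenever $V\ge r^2$, a proposal of radius $r$ lowers $V$ by $cr^2$ with probability at least $c$. Indeed, it suffices that the step have length comparable to a small multiple of $r$ and make an angle of at most $\pi/4$ with $-\nabla V$.

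We choose $N$ large, as specified below, and then $r_0\le h_0$ small. We then apply Step 3 with $\delta=r_0^2$. The total displacement in stages 2 and 3 is at most $4Nr_0+o(1)$. For small $r_0$, all points and proposals therefore lie in the interior of $\mathcal K_1$.

Discard a set of data of probability at most $\varepsilon$, so that the $O_P$ terms in (D.1) have deterministic bounds. The energy $\mathcal E=U_T-\log\pi$ then equals $TV+O(1+\sqrt{TV})$ on $\mathcal K_1$.

Each Metropolis step raises $\mathcal E$ by at most an independent standard exponential variable. Stage 2 has at most $N\log^2T$ steps. With probability tending to one, all increases together are at most $2N\log^2T$, which is at most $Tr_j^2$ for every level $j$.

Suppose that level $j$ starts with $\mathcal E\le16Tr_j^2$, as level zero does. While $2Tr_j^2<\mathcal E\le17Tr_j^2$, we have $V\ge r_j^2$. Each step then lowers $\mathcal E$ by at least $cTr_j^2/2$ with probability at least $c$. A bounded number of such successes brings $\mathcal E$ below $2Tr_j^2$. After that it stays below $3Tr_j^2\le16Tr_{j+1}^2$.

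The probability of too few successes at level $j$ is at most $\kappa e^{-cN(j+1)}$. The sum over $j$ is less than $\varepsilon$ for large $N$. Outside this event, stage 2 ends at a point $\bar\theta$ with $|X|^2\le\kappa N^2\log^2T$.

**Step 5: the third stage.** The chain stays within $O(T^{-1/2}\log^2T)$ of $\bar\theta$. Complete $\chi$ to local coordinates by adding the orthogonal projection onto $\ker D\chi(\bar\theta)$.

In these coordinates, each proposal is within $O(T^{-1/2}\log^2T)$ in total variation of the uniform law on a translate of one fixed ellipsoid. By (D.1), each acceptance probability is within $O(T^{-1/2}\log^6T)$ of that for the energy $|X|^2/2$.

There are $O(\log^2T)$ steps. With probability tending to one, $X$ can therefore be coupled to agree with a random-walk Metropolis chain for $\mathcal N(0,I)$. Its increment is the image under $D\chi(\bar\theta)$ of a uniform point of the unit ball. Uniformly in $\bar\theta\in\mathcal K_1$, this increment is symmetric, has bounded support and bounded density, and has density bounded below near zero.

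Let $P$ be the kernel of this chain. As in [20], take $\mathcal V(x)=e^{|x|^2/4}$. As $|x|\to\infty$, the proposed energy change tends to $-\infty$ or $+\infty$, each with probability one half. Hence $P\mathcal V(x)/\mathcal V(x)\to1/2$ uniformly. On every fixed ball, a power of $P$ also satisfies a uniform minorization.

Harris' theorem [21] states that such a drift condition and minorization imply

$$\|P^k(x,\cdot)-\mathcal N(0,I)\|_{\rm TV}\le\kappa\,\mathcal V(x)\,e^{-ck},$$

with constants that depend only on those in the two conditions. For $|x|^2\le\kappa N^2\log^2T$, $k\ge N^3\log^2T$ and large $N$, the right side tends to zero. Together with Step 1, this bounds the expected total variation error by a fixed multiple of $\varepsilon$. Rescaling $\varepsilon$ proves the theorem for $\Theta_s$.

**The companion form.** Here $\chi$ is a local diffeomorphism, so Steps 1, 4 and 5 apply with no basis directions. Sublevel sets of $V$ are bounded. In Step 3, take $\ell$ so large that the open ball contains the closure of $\{V\le\bar V\}$, omit the first of the three moves, and apply the retraction of Section C.2 to $\theta'$. This retraction is continuous on the space of all triples and fixes $\bar\theta$, so the image of $\theta'$ is again arbitrarily close to $\bar\theta$. ∎
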